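# Sketching Characteristic Polynomials for Fast Computation of Gaussian Process Marginal Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a Gaussian process (GP) with $M$ basis functions on $N$ observations costs $O(NM^2+M^3)$ operations. Viset et al. (2024) reduced the first term to $O(NM)$ for bases whose precision matrices have Hankel–Toeplitz structure. We show that no structure is needed if an arbitrarily small additive error is accepted. For any basis functions, any data and any fixed $\varepsilon>0$, we compute the log marginal likelihood to within $\varepsilon$ nats in $\tilde O(NM+d^{\omega})$ operations, where $d\le M$ is the effective dimension and $\omega\le3$ is the exponent of matrix multiplication. For an exact GP with any kernel, the cost is $\tilde O(N^2+d^{\omega})$. The first term in each bound is the size of the input.

The main step is a new determinant estimator. We compress the kernel matrix to order $O(d/\varepsilon^2)$ with a fast random rotation and rescale each coefficient of its characteristic polynomial. We prove that this sketch size is optimal up to an additive logarithmic term. The results extend to inducing-point bounds and to global hyperparameter optimization.

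## 1 Introduction

The hyperparameters of a GP are usually learned from the log marginal likelihood, which consists of a quadratic form and a log-determinant. Computing it directly takes $O(N^3)$ operations. With $M$ basis functions (BFs) it takes $O(NM^2)$ operations to form the precision matrix and $O(M^3)$ to factorize it.

Viset et al. (2024) observed that, for polynomials and for sinusoids with frequencies on a grid, the precision matrix is determined by $O(M)$ numbers and can be formed in $O(NM)$ operations. Their construction does not cover random Fourier features or general inducing points, and it leaves the $O(M^3)$ term in place. They ask whether the savings extend to other BFs, possibly at some loss of accuracy.

For the quadratic form, a general answer is known. Randomized preconditioning evaluates it in about the time needed to read the input, plus the cost of factorizing a $d\times d$ matrix (Dereziński et al., 2025). The log-determinant is harder. Models are compared through differences of log likelihoods, so the error should be a fraction of a nat however large $N$ is. A constant-factor preconditioner only determines the log-determinant up to an error proportional to the dimension. A standard sketch with $s$ rows has a bias of order $d^2/s$.

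We remove this bias exactly and show that the remaining error is of order $\sqrt{d/s}$. Our contributions are as follows.

- We estimate $\det(I+A)$, for any positive semidefinite $A$, from a sketch of order $O(d/\varepsilon^2+\log N)$ that is formed in nearly linear time (Theorem 1). No linear sketch can use fewer than order $d/\varepsilon^2$ rows (Theorem 3).
- We compute the log marginal likelihood of any GP regression model, exact or approximate, within the same operation count as one preconditioned linear solve, for fixed $\varepsilon$ and up to logarithms (Theorem 2).
- We apply this to the $M^3$ term of the Hilbert-space GP, to inducing points, and to the whole likelihood surface (Corollaries 1–3).

## 2 Background

Let $y\sim\mathcal N(0,K+\sigma^2I)$, where $K\in\mathbb R^{N\times N}$ is the kernel matrix, and put $A=K/\sigma^2$. The log marginal likelihood is

$$
\mathcal L=-\tfrac12\Big[\log\det(I+A)+\sigma^{-2}y^\top(I+A)^{-1}y+N\log(2\pi\sigma^2)\Big]. \tag{1}
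$$

The effective dimension is $d=\operatorname{tr}A(I+A)^{-1}$. In operation counts, $d$ is understood to be at least one.

We count real arithmetic operations and allow random draws. Two $n\times n$ matrices are multiplied in $O(n^\omega)$ operations, and ordinary multiplication corresponds to $\omega=3$. The notation $\tilde O$ hides polylogarithmic factors in $N$, $M$, $\|A\|$, $\|y\|/\sigma$, $1/\varepsilon$ and $1/\delta$, where $\delta$ is the failure probability. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

### 2.1 Basis Function Approximations

A BF model has $K=\Phi\Lambda\Phi^\top$, with regressor matrix $\Phi\in\mathbb R^{N\times M}$ and diagonal weights $\Lambda$. Then $A=FF^\top$ with $F=\Phi\Lambda^{1/2}/\sigma$, and $d\le M$. The precision matrix is $\Phi^\top\Phi$. We assume nothing about $\Phi$.

The quadratic form in (1) is handled by existing techniques.

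**Lemma 1.** *Given an upper bound on $d$ that is tight up to a constant factor, the quadratic form in (1) can be computed to additive error $\varepsilon$, with probability $1-\delta$, in $\tilde O(N^2+d^\omega)$ operations from $A$, or in $\tilde O(NM+d^\omega)$ operations from $F$.*

The first case is the regularized linear system solver of Dereziński et al. (2025). The second uses the same idea of nested preconditioners; see Appendix A.

## 3 Methods

We write the determinant as a positive combination of squared volumes. Our sketch shrinks every $k$-dimensional squared volume by the same known factor on average, so the shrinkage can be undone separately for each $k$. The work lies in showing that a transform of nearly linear cost also makes each volume concentrate.

### 3.1 Determinants as Sums of Volumes

For a positive semidefinite $A\in\mathbb R^{n\times n}$, let $e_k(A)$ be the $k$th elementary symmetric polynomial of its eigenvalues $\lambda_i$, with $e_0=1$. Equivalently, $e_k(A)$ is the sum of the $k\times k$ principal minors. Then

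$$
Z:=\det(I+A)=\sum_{k\ge0}e_k(A),\qquad \sum_{k\ge0}k\,\frac{e_k(A)}{Z}=d. \tag{2}
$$

Indeed, $(e_k(A)/Z)_k$ is the distribution of a sum of independent Bernoulli variables with means $\lambda_i/(1+\lambda_i)$.

### 3.2 A Fast Random Rotation

One step of *Kac's walk* chooses a uniform pair of coordinates of $\mathbb R^n$ and rotates their plane by a uniform angle. Let $Q$ be the product of $T=\lceil C_0n\log^2n\rceil$ independent steps, where $C_0$ is a sufficiently large absolute constant.

For $C_0\log n\le s<n$, the *sketch* $S\in\mathbb R^{s\times n}$ consists of $s$ rows of $Q$, chosen uniformly without replacement and independently of $Q$. Both $S$ and $S^\top$ can be applied to a vector in $O(n\log^2n)$ operations. Put

$$
r_k=\binom sk\Big/\binom nk=\prod_{i=0}^{k-1}\frac{s-i}{n-i},\qquad 0\le k\le s.
$$

If $s\ge n$, we take $S=I$ and $r_k=1$, and everything below is exact.

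After so few steps $Q$ need not be close to a uniformly distributed rotation, but it has almost the same low-order moments. We write $\mathbb E_H$ for expectation when $Q$ is replaced by a Haar-distributed element of $SO(n)$.

**Lemma 2.** *If $P$ is a polynomial of degree at most $t$ in the entries of $Q$, then*

$$
|\mathbb EP(Q)-\mathbb E_HP(Q)|\le(n^2+1)^{t/2}\,e^{-T/(2n)}\sup_{SO(n)}|P|.
$$

*Proof.* The Markov operator $\mathcal K$ of the walk is an average of orthogonal projections on $L^2(SO(n))$. Its spectral gap is $(n+2)/(2n(n-1))$ (Maslen, 2003; Carlen et al., 2003). Hence its norm on functions of mean zero is at most $1-1/(2n)$.

The space $\mathcal P_t$ of polynomial functions of degree at most $t$ is invariant under translations and under $\mathcal K$. Its dimension is at most $(n^2+1)^t$. For an orthonormal basis $(g_i)$ of $\mathcal P_t$, the function $\sum_ig_i^2$ is translation invariant and therefore equals $\dim\mathcal P_t$. Thus $|g(I)|\le(\dim\mathcal P_t)^{1/2}\|g\|_{L^2}$ for every $g\in\mathcal P_t$. Apply this to $g=\mathcal K^T(P-\mathbb E_HP)$. ∎

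### 3.3 Volumes under the Sketch

**Lemma 3.** *Let $V\in\mathbb R^{n\times k}$ have orthonormal columns, with $1\le k\le s<n$, and put $X=\det(V^\top S^\top SV)/r_k$. Then*

$$
\mathbb EX=1,\qquad \mathbb E|X-1|\le C\sqrt{k/s}.
$$

A determinant has degree $2k$, which is too high for Lemma 2. We therefore apply that lemma to a polynomial approximation of $\log X$. This controls the lower tail of $X$, and the exact mean then controls the upper tail.

*Proof.* **Step 1: the mean.** Condition on $Q$. By the Cauchy–Binet formula, $\det(V^\top S^\top SV)$ is the sum of the squared $k\times k$ minors of $QV$ whose rows were all selected. Each minor is included with probability $r_k$, and all the squared minors sum to one. Hence $\mathbb EX=1$, and

$$
\mathbb E|X-1|=2\,\mathbb E(1-X)_+. \tag{3}
$$

Since this is at most 2, we may assume $k\le cs$ for a small constant $c$. From now on, fix the set of selected rows, and put

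$$
\Delta=\frac ns\,V^\top S^\top SV-I .
$$

Let $q$ be the smallest even integer with $2^q\ge n^4$.

**Step 2: the Haar case.** For Haar-distributed $Q$, the determinant $\det(V^\top S^\top SV)$ has Wilks' distribution. It is a product of independent variables $B_i\sim\mathrm{Beta}(a_i,b)$, $0\le i<k$, with $a_i=(s-i)/2$ and $b=(n-s)/2$ (Anderson, 2003, Section 8.4). Thus $\log X=\sum_i\log(B_i/\mathbb EB_i)$.

The digamma function satisfies $0\le\log x-\psi(x)\le1/x$, and $\psi'(x)\le2/x$ for $x\ge1$. Each summand therefore has mean at most $1/a_i$ in absolute value and variance at most $2/a_i$. As $a_i\ge s/4$,

$$
\mathbb E_H(\log X)^2\le Ck/s. \tag{4}
$$

For a fixed unit vector $v$ and any $u>0$, the probability that $|v^\top\Delta v|>u$ is at most $2e^{-cs\min(u,u^2)}$ (Dasgupta and Gupta, 2003). A $1/4$-net of the unit sphere in $\mathbb R^k$ gives

$$
\mathbb P_H(\|\Delta\|>u)\le2\cdot9^ke^{-cs\min(u,u^2)} .
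$$

By our choices of $c$ and $C_0$, the integer $s$ exceeds a large multiple of $k+q$. Integrating this tail over $u\ge1/8$ gives

$$
\mathbb E_H\|\Delta\|^j\le4^{-j},\qquad 1\le j\le2q. \tag{5}
$$

**Step 3: a polynomial substitute for the logarithm.** Let $p(x)=\sum_{j=1}^q(-1)^{j+1}x^j/j$, and define

$$
Y=\operatorname{tr}p(\Delta)-\log\big((n/s)^kr_k\big).
$$

The number $(n/s)^kr_k$ lies in $[2^{-k},1]$. On the event $\mathcal E=\{\|\Delta\|\le1/2\}$ we have

$$
|Y-\log X|\le k2^{-q}. \tag{6}
$$

Outside $\mathcal E$ we have $|Y|\le2kq(2\|\Delta\|)^q$. Combining this with (4)–(6),

$$
\mathbb E_HY^2\le \frac{Ck}s+2k^24^{-q}+4k^2q^24^{-q}\le\frac{C'k}{s},
\qquad
\mathbb E_H\operatorname{tr}(2\Delta)^q\le k2^{-q}\le\frac1n .
$$

**Step 4: transfer to the walk.** Both $Y^2$ and $\operatorname{tr}(2\Delta)^q$ are polynomials in $Q$ of degree at most $4q$. Since $\|\Delta\|\le n$, both are bounded on $SO(n)$ by $n^{Cq}$. As $q=O(\log n)$, Lemma 2 shows that, for large $C_0$, their expectations under the walk differ from the Haar values by at most $1/n$.

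Because $q$ is even, Markov's inequality gives $\mathbb P(\mathcal E^c)\le2/n$. Also $\mathbb EY^2\le Ck/s$. Using $(1-X)_+\le\min(1,|\log X|)$ and (6),

$$
\mathbb E(1-X)_+\le\mathbb P(\mathcal E^c)+(\mathbb EY^2)^{1/2}+k2^{-q}\le C\sqrt{k/s}.
$$

Average over the selected rows and apply (3). ∎

### 3.4 Main Results

Define

$$
\hat e_k=\frac{e_k(SAS^\top)}{r_k}\quad(k\le s),\qquad \hat e_k=0\quad(k>s),\qquad \hat Z=\sum_k\hat e_k. \tag{7}
$$

**Theorem 1.** *For every positive semidefinite $A\in\mathbb R^{n\times n}$, the estimate $\hat e_k$ is unbiased for $k\le s$. Moreover, for all $k$,*

$$
\mathbb E|\hat e_k-e_k(A)|\le C\sqrt{k/s}\;e_k(A),
\qquad\text{and}\qquad
\mathbb E\left|\frac{\hat Z}{\det(I+A)}-1\right|\le C\sqrt{d/s}. \tag{8}
$$

*All these estimates are computed in $O(n^2\log^2n+s^\omega\log s)$ operations.*

*Proof.* Let $A=U\operatorname{diag}(\lambda)U^\top$, and let $U_J$ consist of the columns of $U$ indexed by $J$. The matrices $SAS^\top$ and $\operatorname{diag}(\lambda)^{1/2}U^\top S^\top SU\operatorname{diag}(\lambda)^{1/2}$ have the same nonzero eigenvalues. Summing the principal minors of the second one gives, for $k\le s$,

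$$
\hat e_k=\sum_{|J|=k}\Big(\prod_{j\in J}\lambda_j\Big)\frac{\det(U_J^\top S^\top SU_J)}{r_k}.
$$

The weights are nonnegative and sum to $e_k(A)$. Lemma 3 and the triangle inequality give unbiasedness and the first bound. That bound is trivial for $k=0$ and for $k>s$. Summing it over $k$ and using Jensen's inequality with (2) gives the second bound.

Forming $SAS^\top$ requires at most $2n$ applications of $S$. Its characteristic polynomial takes $O(s^\omega\log s)$ operations (Keller-Gehrig, 1985). ∎

The first bound in (8) makes no assumption on the spectrum. It gives any coefficient $e_k(A)$ to relative error $\varepsilon$ in $\tilde O(n^2+(k/\varepsilon^2)^\omega)$ operations. We use this below to find $d$.

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$. There is a randomized algorithm that, with probability at least $1-\delta$, returns the log marginal likelihood (1) to additive error $\varepsilon$ in*

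1. *$\tilde O\big(N^2+(d/\varepsilon^2)^\omega\big)$ operations, given any kernel matrix $K$;*
2. *$\tilde O\big(NM+\min\{(d/\varepsilon^2)^\omega,\;M^\omega/\varepsilon^2\}\big)$ operations, given any regressor matrix $\Phi$ and weights $\Lambda$.*

*The algorithm does not need to know $d$.*

*Proof.* **Estimating the coefficients.** In the first case we use (7). In the second, draw independent sketches $S$ and $S'$ of size $s$ for the dimensions $N$ and $M$, with factors $r_k$ and $r'_k$. Put

$$
B=SFS'^\top,\qquad \hat e_k=\frac{e_k(B^\top B)}{r_kr_k'}\quad(k\le s).
$$

Conditionally on $S$, apply Theorem 1 to the $M\times M$ matrix $(SF)^\top(SF)$. This compares $\hat e_k$ with $\tilde e_k=e_k(SAS^\top)/r_k$, with mean error at most $C\sqrt{k/s}\,\tilde e_k$. A second application compares $\tilde e_k$ with $e_k(A)$ and gives $\mathbb E\tilde e_k=e_k(A)$. Hence (8) holds with twice the constant.

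Forming $B$ costs $\tilde O(NM)$. Its Gram matrix and characteristic polynomial cost $\tilde O(s\min(s,M)^{\omega-1})$.

In both cases, Markov's inequality and the median of logarithmically many independent estimates turn (8) into bounds that hold with high probability. We take enough repetitions that all estimates below succeed simultaneously.

**Finding $d$.** For $k=1,2,4,\dots$, take $s=C(k+\log(N+M))$ and estimate $e_k$ and $e_{k+1}$ to within ten percent. Stop when $\hat e_{k+1}\le\hat e_k/2$.

A sum of independent Bernoulli variables has a unimodal distribution, and its modes are within one of its mean (Darroch, 1964). When we stop, either $e_{k+1}<e_k$ or $e_k=0$. In both cases (2) gives $d\le k+1$.

Conversely, $4A$ has effective dimension at most $4d$. For $k\ge4d+1$ we therefore have $e_{k+1}(4A)\le e_k(4A)$. This says $e_{k+1}(A)\le e_k(A)/4$, so the test is passed. Thus we stop with $d\le k+1\le8d+3$.

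**The likelihood.** Take $s=C\big((k+1)/\varepsilon^2+\log(N+M)\big)$. By (8), the median of the values $\log\hat Z$ is within $\varepsilon$ of $\log\det(I+A)$. Lemma 1 gives the quadratic form to the same accuracy. Adding the costs, and using $d\le M$ in the second case, proves the theorem. ∎

For fixed $\varepsilon$, the second bound is at most $\tilde O(NM+M^3)$ with ordinary matrix multiplication. Up to logarithms, this is the complexity that Viset et al. (2024) obtain for Hankel–Toeplitz bases. It now holds for random Fourier features, for learned features, and in any input dimension.

The size of the sketch cannot be improved, even by a slower transform or a different estimator.

**Theorem 3.** *Let $\varepsilon\le1/100$ and $N\ge200M/\varepsilon^2$, and let $S$ be any random $s\times N$ matrix. Suppose that some function of $(S,SF)$ estimates $\log\det(I+FF^\top)$ to within $\varepsilon$, with probability at least $0.9$, for every fixed $F\in\mathbb R^{N\times M}$. Then $s\ge cM/\varepsilon^2$.*

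*Proof.* We may assume that $S$ has orthonormal rows. Let $G$ be an independent $N\times M$ standard Gaussian matrix. Put $\eta=100\varepsilon/M\le1$, and consider $F=\sqrt{a/N}\,G$ for $a\in\{1,1+\eta\}$. Write $h_a=\log\det(I+aG^\top G/N)$, and let $\mu_i$ be the eigenvalues of $G^\top G/N$.

The squared gradient of $h_a$ with respect to $G$ is

$$
\frac{4a^2}{N}\sum_i\frac{\mu_i}{(1+a\mu_i)^2}\le\frac{2M}{N}.
$$

By the Gaussian Poincaré inequality, $\operatorname{Var}h_a\le\varepsilon^2/100$. Since $\mathbb E\sum\mu_i=M$ and $\mathbb E\sum\mu_i^2\le2M$, Cauchy–Schwarz gives $\mathbb E\sum\mu_i/(1+\mu_i)\ge M/3$. Hence

$$
\mathbb Eh_{1+\eta}-\mathbb Eh_1\ge\frac\eta2\cdot\frac M3>16\varepsilon .
$$

The estimator therefore identifies $a$ with probability at least $0.89$. But $SG$ has $sM$ independent standard Gaussian entries. The Kullback–Leibler divergence between the two laws of $(S,SF)$ is thus at most $sM\eta^2/4=2500\,s\varepsilon^2/M$. Pinsker's inequality completes the proof. ∎

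We now give three applications. The first concerns the cubic cost of each training step in the Hilbert-space GP (Solin and Särkkä, 2020).

**Corollary 1.** *Once $\Phi^\top\Phi$, $\Phi^\top y$ and $y^\top y$ are known, each evaluation of $\mathcal L$ to additive error $\varepsilon$ costs $\tilde O(M^2+(d/\varepsilon^2)^\omega)$ operations. For the Hankel–Toeplitz precision matrices of Viset et al. (2024) in fixed input dimension, the log-determinant costs $\tilde O(Md/\varepsilon^2+(d/\varepsilon^2)^\omega)$ operations.*

*Proof.* See Appendix B. ∎

For $M\le N$ inducing points, let $K_{uu}$ and $K_{fu}$ be the usual kernel matrices, and put $\hat K=K_{fu}K_{uu}^{-1}K_{fu}^\top$. The variational bound of Titsias (2009) is

$$
\log\mathcal N(y;0,\hat K+\sigma^2I)-\tau/2,\qquad \tau=\operatorname{tr}(K-\hat K)/\sigma^2 .
$$

**Corollary 2.** *For any kernel and any inducing points with invertible $K_{uu}$, this bound can be computed to additive error $\varepsilon(1+\tau/\sqrt M)$, with probability $1-\delta$, using $\tilde O(NM)$ kernel evaluations and $\tilde O(NM+M^\omega/\varepsilon^2)$ further operations.*

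*Proof.* See Appendix C. ∎

**Corollary 3.** *Consider the exact GP with a Matérn-$\nu$ kernel on $\mathbb R^D$, or a fixed set of BFs weighted by its spectral density. Let the amplitude, lengthscale and noise variance range over a fixed compact box of positive values, and let $d$ be the largest effective dimension on the box. Within the operation counts of Theorem 2, one can approximate $\mathcal L$ uniformly on the box to error $\varepsilon$ and find an $\varepsilon$-optimal global maximizer, with probability $1-\delta$.*

*In particular, for fixed $\varepsilon$, $\nu\ge D/4$ and arbitrary inputs in a fixed bounded set, the exact GP can be trained in $\tilde O(N^2)$ operations with ordinary matrix multiplication. Constants here depend on $\nu$, $D$, the box and the set.*

*Proof.* See Appendix D. ∎

> **Algorithm 1: log marginal likelihood for arbitrary BFs**
>
> **Input:** $\Phi$, $\Lambda$, $\sigma$, $y$, $\varepsilon$.
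>
> 1. Find a bound on $d$ by doubling, and set $s\asymp d/\varepsilon^2+\log(N+M)$.
> 2. Form $S\Phi$, at cost $\tilde O(NM)$.
> 3. Form $B=(S\Phi)\Lambda^{1/2}S'^\top/\sigma$, at cost $\tilde O(sM)$.
> 4. Compute $\hat Z=\sum_k e_k(B^\top B)/(r_kr_k')$, at cost $\tilde O(s^\omega)$.
> 5. Repeat steps 2–4 and take the median of $\log\hat Z$.
> 6. Compute the quadratic form by Lemma 1 and return (1).

### 3.5 Outlook and Practical Use

The matrix $S\Phi$ does not depend on $\Lambda$ or $\sigma$. Like the precision matrix of the Hilbert-space GP, it can be computed once and reused, and steps 3 and 4 never touch the data.

In floating point, (7) is best evaluated from the eigenvalues $\mu_i$ of $(n/s)SAS^\top$. Then $\hat Z=\sum_kc_ke_k(\mu)$ with $c_k=\prod_{i<k}(1-i/n)/(1-i/s)$. All terms are nonnegative. Since $c_{k+1}\le sc_k$, we have $0\le\partial\log\hat Z/\partial\mu_i\le s$, so eigenvalues of inverse-polynomial accuracy suffice.

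The structured method of Viset et al. (2024) keeps two advantages where it applies: it is exact, and its summary has size $O(M)$. We have not optimized constants, and we report no experiments.

Some polynomial dependence on $1/\varepsilon$ appears to be unavoidable, as was observed for determinants by Musco et al. (2018). If $G$ is the adjacency matrix of a graph on $N$ vertices, then $A=N^{-6}(G+NI)$ has $d<1$. Expanding the logarithm to third order shows that $\log\det(I+A)$, to accuracy $N^{-18}/2$, determines the number of triangles when $N$ is large. A cost polynomial in $\log(1/\varepsilon)$ in Theorem 2 would therefore count triangles in $\tilde O(N^2)$ operations.

## 4 Related Work

Randomized preconditioning is well established for the posterior mean (Rudi et al., 2017). Dereziński et al. (2025) reached $\tilde O(N^2+d^\omega)$ operations for the linear system of an exact GP. To our knowledge, Theorem 2 is the first result that attains this cost, or the cost $\tilde O(NM+M^\omega)$ for general BFs, for a log-determinant with constant additive error.

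The usual estimators combine random probe vectors with Lanczos or Chebyshev approximations (Dong et al., 2017; Ubaru et al., 2017). Their variance can be reduced by deflation or preconditioning (Meyer et al., 2021; Wenger et al., 2022), and probes are also used within variational bounds (Cortinovis et al., 2026). Every probe costs at least one multiplication with the full matrix. The general variance bound after deflating $r$ directions is of order $d^2/r$, so making do with a few probes calls for $r$ of order $d^2$.

For exact computation, rectangular matrix multiplication forms any precision matrix in $O(NM^{1+\eta})$ operations when $N$ exceeds a power of $M$ that depends on $\eta$ (Lotti and Romani, 1983). Our bounds hold for all $N$ and $M$.

Volume-preserving random projections go back to Magen (2007). Durfee et al. (2017) preserve the determinant of an $n$-vertex graph Laplacian by sampling about $n^{1.5}$ edges. The mean identity in Lemma 3 is classical. It is an instance of finite free convolution (Marcus et al., 2022) and is related to determinantal averaging (Dereziński and Mahoney, 2019). Ameli et al. (2025) infer spectra from random principal submatrices using asymptotic free probability.

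Ailon and Chazelle (2009) proposed Kac's walk for dimension reduction, and Jain et al. (2022) proved that it preserves distances. Deducing moment matching from a spectral gap, as in Lemma 2, is standard in the theory of unitary designs (Brandão et al., 2016). What is new here is the concentration of a single volume under a fast transform with only $O(k/\varepsilon^2+\log n)$ rows, and its use in the estimator (7).

## 5 Conclusion

To any fixed additive accuracy, the log marginal likelihood of a GP can be computed in about the time needed to read the input and factorize a matrix whose order is the effective dimension. This holds for every kernel, every set of BFs and every data set. The $O(NM^2)$ cost of sparse GP training can therefore be avoided without Hankel–Toeplitz structure. It remains open whether a fixed number of randomized Hadamard transforms can replace Kac's walk in Lemma 3, and whether the input size can be replaced by the number of nonzero entries.

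## Appendix

### A Proof of Lemma 1 for Basis Functions

Put $H=I+F^\top F$. Since

$$
y^\top(I+FF^\top)^{-1}y=y^\top y-(F^\top y)^\top H^{-1}(F^\top y), \tag{9}
$$

it suffices to solve one system with $H$ to high accuracy.

We use the following result of Cohen et al. (2016). If $\|W\|\le1$, a subsampled randomized Hadamard transform $S_0$ with $\tilde O(1+\|W\|_F^2)$ rows satisfies $\|W^\top S_0^\top S_0W-W^\top W\|\le1/2$ with probability $1-\delta$.

Take $W=FH^{-1/2}$, for which $\|W\|_F^2=d$. Then $B_0=S_0F$ has $\tilde O(d)$ rows, is formed in $\tilde O(NM)$ operations, and satisfies

$$
\tfrac12H\preceq I+B_0^\top B_0\preceq\tfrac32H .
$$

By the Woodbury identity, applying the inverse of this preconditioner reduces to solving a system with $I+B_0B_0^\top$. Apply the same result to $B_0^\top$, whose rank is $\tilde O(d)$. This gives a constant-factor preconditioner for $I+B_0B_0^\top$ that is formed and inverted in $\tilde O(dM+d^\omega)$ operations.

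Now use two nested preconditioned Richardson iterations. Solve the inner systems to relative accuracy equal to a small inverse polynomial in $1+\|A\|$, so that the outer iteration still contracts by a constant factor. Both loops need logarithmically many steps. An inner step costs $\tilde O(dM)$, and an outer step costs $O(NM)$ in addition to its inner loop. ∎

### B Proof of Corollary 1

The $M\times M$ matrix $F^\top F=\Lambda^{1/2}\Phi^\top\Phi\Lambda^{1/2}/\sigma^2$ has the same nonzero eigenvalues as $A$. Apply the first case of Theorem 2 to it, and use (9) for the quadratic form.

In the Hankel–Toeplitz case, $F^\top F$ can be applied to a vector in $\tilde O(M)$ operations by fast Fourier transforms. Each of the $s$ columns of $SF^\top FS^\top$ then costs $\tilde O(M)$ operations. ∎

### C Proof of Corollary 2

Factor $K_{uu}=LL^\top$ and invert $L$ in $O(M^\omega)$ operations. The first term of the bound is (1) with $F=K_{fu}L^{-\top}/\sigma$.

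We never form $F$. A product of $F$ or $F^\top$ with a vector costs $O(NM)$. A sketch $SF=(SK_{fu})L^{-\top}/\sigma$ with $\tilde O(M/\varepsilon^2)$ rows costs $\tilde O(NM+M^\omega/\varepsilon^2)$. These are the only ways in which Theorem 2 and Appendix A access $F$, so the first term is obtained to error $\varepsilon$ at the stated cost.

For the trace, put $E=(K-\hat K)/\sigma^2\succeq0$ and

$$
g=\min\big\{N,\ \lceil\max(N/M,\;8M/\varepsilon^2)\rceil\big\}.
$$

Partition the data uniformly at random into $g$ groups whose sizes differ by at most one. Let $v_j$ have independent random signs on group $j$ and zeros elsewhere. The estimator $\hat\tau=\sum_jv_j^\top Ev_j$ is unbiased, and it is exact if $g=N$.

Two distinct points share a group with probability at most $1/g$. So if $g<N$,

$$
\operatorname{Var}\hat\tau\le2\|E\|_F^2/g\le\varepsilon^2\tau^2/(4M).
$$

Chebyshev's inequality and a median give error at most $\varepsilon\tau/\sqrt M$ with high probability.

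Every group has at most $M$ points, so all the terms $v_j^\top Kv_j$ require $O(NM)$ kernel evaluations. All the vectors $K_{fu}^\top v_j$ are formed in $O(NM)$ operations. Multiplying them by $L^{-1}$ costs $O(\lceil g/M\rceil M^\omega)$, which is $O(NM+M^\omega/\varepsilon^2)$. ∎

### D Proof of Corollary 3

Let $\vartheta\in\mathbb R^3$ collect the logarithms of the three hyperparameters, and put $\Sigma(\vartheta)=K(\vartheta)+\sigma^2I$. The Matérn spectral density with amplitude $a$ and lengthscale $\ell$ is a constant multiple of

$$
a^2\ell^D\big(1+\ell^2|\xi|^2/(2\nu)\big)^{-\nu-D/2}.
$$

For $u\ge0$ and real $\varphi$ we have $|(1+e^{2i\varphi}u)/(1+u)-1|\le2|\varphi|$. Hence there is $\rho>0$, depending only on $\nu$ and $D$, with the following property. For $\|\operatorname{Im}\vartheta\|_\infty<\rho$, the spectral density and the noise variance are holomorphic in $\vartheta$, and their ratios to their values at $\operatorname{Re}\vartheta$ are within $1/2$ of one, uniformly in $\xi$.

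In both models, $\Sigma(\vartheta)$ is a sum or integral of fixed positive semidefinite matrices with these quantities as weights. Cauchy–Schwarz gives

$$
\big\|\Sigma(\operatorname{Re}\vartheta)^{-1/2}\,\Sigma(\vartheta)\,\Sigma(\operatorname{Re}\vartheta)^{-1/2}-I\big\|\le\tfrac12 .
$$

Thus $\mathcal L$ extends holomorphically to a fixed complex neighborhood of the box. There it is bounded by a polynomial in $N$, $\|y\|$ and the maximum of $\|A\|$ on the box.

Tensor Chebyshev interpolation of degree $m$ therefore converges geometrically, and its Lebesgue constant is $O(\log^3m)$ (Trefethen, 2013). A logarithmic $m$ gives error $\varepsilon/8$. Evaluate $\mathcal L$ at the $(m+1)^3$ nodes by Theorem 2, each to accuracy $c\varepsilon/\log^3m$. The resulting polynomial is uniformly within $\varepsilon/4$ of $\mathcal L$.

A polynomial of logarithmic degree in three variables can be maximized on a box, to within $\varepsilon/2$, in polylogarithmic time (Basu et al., 2006). The resulting point is $\varepsilon$-optimal for $\mathcal L$.

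For the last claim, on a bounded set the Matérn kernel has an expansion $\sum_j\psi_j(x)\psi_j(x')$ with $\|\psi_j\|_\infty^2\le Cj^{-1-2\nu/D}$ (Bachmayr et al., 2016, Section 3). The spectral densities in the box are comparable up to constants, so it suffices to bound $d$ for one of them.

Splitting the expansion after $J$ terms writes $A$ as a matrix of rank at most $J$ plus a positive semidefinite matrix of trace at most $CNJ^{-2\nu/D}$. Hence $d\le J+CNJ^{-2\nu/D}$, and optimizing over $J$ gives $d\le CN^{D/(2\nu+D)}$. For $\nu\ge D/4$ this yields $d^3=O(N^2)$. ∎
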